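\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\TGV}{\mathrm{TGV}}
\newcommand{\E}{\mathcal E}
\newcommand{\Co}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\udag}{u^\dagger}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Boundedness and convergence of level-sets for total generalized variation regularization in low dimensions}
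\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iglesias, Mercier and Scherzer \cite{IMS} showed that, under a source condition, the level-sets of total variation regularized solutions of a linear inverse problem converge in Hausdorff distance. Their argument is not available for the total generalized variation (TGV), for which even the boundedness of minimizers has been open. We prove that scalar TGV regularized solutions are bounded if the forward operator is continuous on $L^{d/(d-1)}$, and that at small scales each of their interior discontinuities resembles a jump across a hyperplane. Under the source condition and a parameter choice with optimal constant, their graphs and the boundaries of all but countably many level-sets converge in Hausdorff distance along a subsequence. The results hold for TGV of any order on planar Lipschitz domains. On boxes and $C^2$ domains they hold for any order in dimension three, and for order two in dimensions four and five. The main new tool is a monotonicity inequality for vector fields of least total deformation. For the denoising of a bounded BV function, no source condition is needed.
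\end{abstract}

\section{Introduction}
We consider the linear inverse problem
\begin{equation}\label{eq:Auf}
Au=f
\end{equation}
for a function $u:\Omega\to\R$, where $\Omega\subset\R^d$ is a bounded connected Lipschitz domain and $A$ is a bounded linear operator from $L^{d/(d-1)}(\Omega)$ to a Hilbert space $Y$. Given data $f+w$ with noise $w$, and a parameter $\alpha>0$, a regularized solution is a minimizer of
\begin{equation}\label{eq:primal}
\mathcal F_{\alpha,w}(u):=\frac12\norm{Au-f-w}_Y^2+\alpha\,\TGV(u).
\end{equation}
Here $\TGV$ is the total generalized variation of order $k\gs2$ of Bredies, Kunisch and Pock \cite{BKP}. For $k=2$ it reads
\[
\TGV(u)=\min_z\ |Du-z|(\Omega)+\beta_2|\E z|(\Omega),
\]
where $\E z$ is the symmetrized derivative of the vector field $z$. It is a standard replacement for the total variation (TV) in imaging, because it allows edges without turning slopes into staircases. We work in any one of the following settings:
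\begin{itemize}
\item[(a)] $d=2$, with $k$ and $\Omega$ arbitrary;
\item[(b)] $d=3$, $k$ is arbitrary, and $\Omega$ is a rectangular box or of class $C^2$;
\item[(c)] $d\in\{4,5\}$, $k=2$, and $\Omega$ is a rectangular box or of class $C^2$.
\end{itemize}

For TV, Hausdorff convergence of level-sets was proved by Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} for planar denoising, and by Iglesias, Mercier and Scherzer \cite{IMS} for linear inverse problems. It was extended to higher dimensions in \cite{IM20}, and to some denoising problems without source condition in \cite{IM21}. All these works use that, by the coarea formula, each level-set solves a prescribed curvature problem.

For TGV the field $z$ couples the levels, and the maximum principle fails. For example, the second order denoisings of $1_{\{x_1>0\}}$ on $(-1,1)^2$ tend to $\frac12+\frac34x_1$ as $\alpha\to\infty$. Convergence of regularized solutions is known in integral norms \cite{BH}, but this does not exclude spikes, overshoots or false contours of fixed contrast. Bredies, Iglesias and Mercier \cite{BIM} proved $L^\infty$ bounds for TV and, in the plane, for the infimal convolution of first and second order TV. They left the case of TGV open, and gave examples indicating that it needs other methods. Local boundedness of minimizers is also one of the hypotheses in Valkonen's study of the jump set in TGV denoising \cite{Val}.

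We show that in the settings (a)--(c) the minimizers are bounded, and we describe their discontinuities (Theorem \ref{th:reg}). We then prove that the convergence theorem of \cite{IMS} holds for TGV, in the form of Hausdorff convergence of the whole graphs as well as of the level-sets (Theorem \ref{th:conv}).

The difficulty lies in the field $z$. It is harmless for $u$ if $\int_{B(x,r)}|z|$ decays like a power of $r$ greater than $d-1$, whereas the Sobolev embedding only gives the power $1$. In the plane a small gain of integrability closes this gap. In higher dimensions a definite gain is needed, and neither truncation nor Korn's inequality \cite{Orn} is available for $|\E z|$. We obtain the gain from a monotonicity inequality for minimizers of $|\E z|$ (Theorem \ref{th:mono}), which to our knowledge is new.

\paragraph{Structure of the paper.}
Section \ref{sec:dual} collects a priori bounds and the consequences of the source condition. In Section \ref{sec:main} we state the main results and derive them from a decay estimate for $z$. This estimate is proved in Section \ref{sec:decay}. Section \ref{sec:ex} treats the Radon transform, denoising and the optimality of the parameter choice. The results quoted from the literature are stated in the appendix.

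\subsection{Notation and spaces}
We write $d'=d/(d-1)$, $B_r=B(0,r)$ and $\Omega(x,r)=\Omega\cap B(x,r)$. Suprema and infima of measurable functions are essential ones. Tensors carry the Frobenius norm, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. The space $\BD^j(\Omega)$ consists of the integrable fields $z$ of symmetric $j$-tensors whose symmetrized derivative $\E z$ is a finite measure, with norm $\norm z_{L^1}+|\E z|(\Omega)$. Thus $\BD^0=\BV$, and $\BD^1=\BD$ is the space of fields of bounded deformation. A rigid motion is an affine vector field $\varrho$ with $\E\varrho=0$.

We fix weights $\beta_1=1$ and $\beta_2,\dots,\beta_k>0$, and set
\begin{equation}\label{eq:tgv}
\TGV(u)=\min\Big\{\sum_{j=1}^k\beta_j|\E z_{j-1}-z_j|(\Omega)\ \Big|\ z_j\in\BD^j(\Omega),\ z_0=u,\ z_k=0\Big\}
\end{equation}
for $u\in\BV(\Omega)$, and $\TGV(u)=+\infty$ otherwise. The minimum is attained, and agrees with the definition of \cite{BKP} (see \cite{BH}). We call any minimizing $z_1,\dots,z_{k-1}$ \emph{optimal fields} for $u$, and write
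\[
N(u):=\norm u_{L^1(\Omega)}+\TGV(u).
\]
Subgradients are taken in $L^{d'}(\Omega)$, so that $\partial\TGV(u)\subset L^d(\Omega)$. Finally, the isoperimetric constant of small subsets of $\Omega$ is
\[
\Theta(\Omega):=\lim_{r\to0}\ \inf\Big\{\frac{\per(F;\Omega)}{|F|^{1/d'}}\ \Big|\ F\subset\Omega,\ |F|>0,\ \operatorname{diam}F\ls r\Big\}.
\]
It is positive by the relative isoperimetric inequality. For a rectangle it equals $\sqrt\pi$.

\section{Dual solutions and source condition}\label{sec:dual}

\begin{lemma}\label{lem:fields}
Optimal fields satisfy $\norm{z_j}_{\BD^j}+\norm{z_j}_{L^{d'}}\ls CN(u)$ for $0\ls j<k$, with $C$ independent of $u$.
\end{lemma}
\begin{proof}
Let $\norm\cdot_{-j}$ be the norm dual to that of $C^j_c(\Omega)$. Since
\[
\norm{z_j}_{-j}\ls C\norm{z_{j-1}}_{-(j-1)}+|\E z_{j-1}-z_j|(\Omega),
\]
induction gives $\norm{z_j}_{-j}\ls CN(u)$. The embedding $\BD^j\subset L^1$ is compact (Proposition \ref{prop:BD}), so Ehrling's lemma yields $\norm{z_j}_{L^1}\ls C(|\E z_j|(\Omega)+\norm{z_j}_{-j})$. Moreover $|\E z_j|(\Omega)\ls CN(u)+\norm{z_{j+1}}_{L^1}$. We conclude by downward induction from $z_k=0$ and the embedding into $L^{d'}$.
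\end{proof}

We assume throughout that $A$ is injective on the polynomials of degree less than $k$, which form the kernel of $\TGV$. By Proposition \ref{prop:BD} we then have
\begin{equation}\label{eq:coerc}
N(u)\ls C\big(\norm{Au}_Y+\TGV(u)\big),
\end{equation}
and the direct method shows that \eqref{eq:primal} has minimizers. As the data term is differentiable, each minimizer $u$ satisfies
\begin{equation}\label{eq:opt}
A^*p\in\partial\TGV(u),\qquad p=\frac{f+w-Au}{\alpha}.
\end{equation}
By homogeneity, $v\in\partial\TGV(u)$ means that $v\in\partial\TGV(0)$ and $\int vu=\TGV(u)$.

\begin{definition}[\cite{BO}]
The \emph{source condition} holds if there are a solution $u$ of \eqref{eq:Auf} and $p^\dagger\in Y$ with $A^*p^\dagger\in\partial\TGV(u)$.
\end{definition}

In that case $\inner{p^\dagger}{f}$ is the least value of $\TGV$ among the solutions of \eqref{eq:Auf}, and $A^*p^\dagger$ is a subgradient at every solution of minimal $\TGV$. We consider sequences $\alpha_n\to0^+$ and $w_n\in Y$ such that
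\begin{equation}\label{eq:param}
\frac{\norm{A^*}\,\norm{w_n}_Y}{\alpha_n}\ls\eta,\qquad\text{where }\eta<\Theta(\Omega)\text{, or }A\text{ is compact and }\eta<\infty.
\end{equation}
The next statement does not depend on the particular regularizer, and its proof is that of \cite[Proposition 3 and Lemma 4]{IMS}.

\begin{prop}\label{prop:dual}
Assume the source condition and \eqref{eq:param}. Let $u_n$ minimize $\mathcal F_{\alpha_n,w_n}$, and let $p_n$ be given by \eqref{eq:opt}. Then $N(u_n)$ is bounded, and a subsequence of $u_n$ converges in $L^1(\Omega)$ to a solution $\udag$ of \eqref{eq:Auf} of minimal $\TGV$. Moreover, there are $\eta'<\Theta(\Omega)$ and $r_1>0$ with
\begin{equation}\label{eq:equi}
\norm{A^*p_n}_{L^d(\Omega(x,r_1))}\ls\eta'\qquad\text{for all $n$ and all }x\in\overline\Omega.
\end{equation}
\end{prop}
\begin{proof}
Comparison with a solution of minimal $\TGV$ gives $Au_n\to f$ and $\limsup\TGV(u_n)\ls\inner{p^\dagger}f$. The first two claims follow from \eqref{eq:coerc}, Lemma \ref{lem:fields} and lower semicontinuity.

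Let $K=\{p\in Y\mid A^*p\in\partial\TGV(0)\}$, a closed convex set. By \eqref{eq:opt}, $\inner{Au_n}{q-p_n}\ls0$ for $q\in K$, so $p_n$ is the projection of $(f+w_n)/\alpha_n$ onto $K$. If $q_n$ is the projection of $f/\alpha_n$, then $\norm{p_n-q_n}\ls\norm{w_n}/\alpha_n$. The functional $\inner f\cdot$ attains its maximum on $K$ at $p^\dagger$; let $p_0$ be its maximizer of least norm. The projection inequality gives
\[
0\ls\alpha_n^{-1}\inner f{p_0-q_n}\ls\inner{q_n}{p_0-q_n}.
\]
Hence $\norm{q_n}\ls\norm{p_0}$ and $\inner f{q_n}\to\inner f{p_0}$. So $p_0$ is the only weak cluster point of $(q_n)$, and the norm bound makes the convergence strong. Thus $A^*p_n$ lies within $\eta$ of a convergent sequence in $L^d(\Omega)$, which gives \eqref{eq:equi} if $\eta<\Theta(\Omega)$. If $A$ is compact, then $(A^*p_n)$ is itself relatively compact in $L^d(\Omega)$, and \eqref{eq:equi} follows again.
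\end{proof}

\section{Boundedness and convergence of level-sets}\label{sec:main}
The statements use three definitions.

\begin{definition}
The Hausdorff distance $d_H(E,F)$ of two compact sets is the infimum of the $r>0$ such that each lies in the $r$-neighbourhood of the other. In particular, $d_H(E_n,\emptyset)\to0$ means that $E_n$ is eventually empty.
\end{definition}

\begin{definition}
For $u\in L^\infty(\Omega)$ and $x\in\overline\Omega$ let
\[
\overline u(x)=\lim_{r\to0}\,\sup_{\Omega(x,r)}u,\qquad\underline u(x)=\lim_{r\to0}\,\inf_{\Omega(x,r)}u.
\]
These functions are upper and lower semicontinuous, respectively. The \emph{graph} of $u$ is the compact set
\[
\Gamma(u)=\{(x,t)\in\overline\Omega\times\R\mid\underline u(x)\ls t\ls\overline u(x)\}.
\]
\end{definition}

\begin{definition}
The boundary $\partial\{u>t\}$ of a level-set is the compact set of those $x\in\overline\Omega$ for which $0<|\{u>t\}\cap\Omega(x,r)|<|\Omega(x,r)|$ for all $r>0$.
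\end{definition}

\begin{theorem}\label{th:reg}
Assume (a), (b) or (c), and let $\partial\TGV(u)\neq\emptyset$. This is the case for every minimizer of \eqref{eq:primal}. Then:
\begin{enumerate}
\item[(i)] $u\in L^\infty(\Omega)$.
\item[(ii)] Let $x\in\Omega$ and $\eps>0$. For every sufficiently small $r$ there is a unit vector $e$, which may depend on $r$, such that for almost every $y\in B(x,r)$,
\[
|u(y)-\overline u(x)|\ls\eps\ \text{ if }(y-x)\cdot e>\eps r,\qquad
|u(y)-\underline u(x)|\ls\eps\ \text{ if }(y-x)\cdot e<-\eps r.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:conv}
Assume (a), (b) or (c), the source condition and \eqref{eq:param}. Then minimizers $u_n$ of $\mathcal F_{\alpha_n,w_n}$ are uniformly bounded in $L^\infty(\Omega)$. Along a subsequence they converge in $L^1(\Omega)$ to a solution $\udag$ of \eqref{eq:Auf} of minimal $\TGV$, and for large $n$
\begin{equation}\label{eq:graph}
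d_H\big(\Gamma(u_n),\Gamma(\udag)\big)\ls C\,\norm{u_n-\udag}_{L^1(\Omega)}^{\gamma/(d+\gamma)}\longrightarrow0.
\end{equation}
Here $C$ is independent of $n$, and $\gamma>0$ depends only on $\Omega$, $k$ and the weights. Along the same subsequence, for all but countably many $t\in\R$,
\begin{equation}\label{eq:levels}
|\{u_n>t\}\,\Delta\,\{\udag>t\}|\to0\quad\text{and}\quad d_H\big(\partial\{u_n>t\},\partial\{\udag>t\}\big)\to0.
\end{equation}
\end{theorem}

\begin{remark}
By (ii), $\overline u=\underline u$ at every point of $\Omega$ where $u$ has an approximate limit. For functions of least gradient this is proved in \cite{HKLS}. Statement (ii) also excludes corners, and junctions of three regions with different values and positive angles. The convergence of the graphs implies that $\sup u_n\to\sup\udag$ and $\inf u_n\to\inf\udag$, and that the convergence is uniform on compact sets of continuity points of $\udag$. It also implies that jumps of $u_n$ of height at least $h$ can only accumulate at points where $\udag$ has oscillation at least $h$.
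\end{remark}

Both theorems rest on the next two lemmas, which are proved in Sections \ref{sec:decay} and \ref{sec:max}, respectively.

\begin{lemma}\label{lem:decay}
Assume (a), (b) or (c). There are $\gamma\in(0,1)$ and $C$, depending only on $\Omega$, $k$ and the weights, such that optimal fields of any $u\in\BV(\Omega)$ satisfy
\begin{equation}\label{eq:decay}
\int_{\Omega(x,r)}|z_1|\ls C\,N(u)\,r^{d-1+\gamma}\qquad\text{for all }x\in\overline\Omega,\ r>0.
\end{equation}
\end{lemma}

The second lemma takes the place of the density estimates of \cite{CDPP,IMS}.

\begin{lemma}\label{lem:max}
Assume (a), (b) or (c), and let $\eta'<\Theta(\Omega)$. There are $r_0,C>0$ with the following property. Let $u\in\BV(\Omega)$, $x\in\overline\Omega$, $r\ls r_0$, $t\in\R$, and $b\gs0$ with $\norm b_{L^d(\Omega(x,r))}\ls\eta'$. Suppose that
\begin{equation}\label{eq:sub}
\TGV(u)\ls\TGV\big(u-\chi(u-\ell)_+\big)+\int_\Omega b\,\chi\,(u-\ell)_+
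\end{equation}
for all $\ell\gs t$ and all $\chi\in C_c^1(B(x,r);[0,1])$. Then
\begin{equation}\label{eq:max}
\sup_{\Omega(x,r/2)}u\ls t+Cr^{-d}\int_{\Omega(x,r)}(u-t)_++C\,N(u)\,r^\gamma.
\end{equation}
\end{lemma}

If $v\in\partial\TGV(u)$, then \eqref{eq:sub} holds with $b=|v|$ for every $t$, both for $u$ and for $-u$.

\subsection{Proof of Theorem \ref{th:reg}}
Let $v\in\partial\TGV(u)$. For small $r$ we have $\norm v_{L^d(\Omega(x,r))}\ls\Theta(\Omega)/2$ for all $x$. So \eqref{eq:max} holds for $\pm u$ and all $x$ and $t$. The choice $t=0$ gives (i).

For (ii) we may assume $\underline u(x)<\overline u(x)$. Let $r_j\to0$ and $u_j(y)=u(x+r_jy)$. It suffices to find a subsequence and an open half-space $H$ with $0\in\partial H$ such that $u_j$ converges locally uniformly to $\overline u(x)$ in $H$, and to $\underline u(x)$ in $\R^d\setminus\overline H$.

Let $\chi\in C^1_c(B_R;[0,1])$, and let $\tilde u\in\BV_{\rm loc}(\R^d)$ be bounded. We scale $(1-\chi)u_j+\chi\tilde u$ back to $\Omega$ and insert it in the subgradient inequality, estimating its $\TGV$ with the optimal fields of $u$. This gives
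\begin{equation}\label{eq:paste}
\int\chi\dd|Du_j|\ls\int\chi\dd|D\tilde u|+\int|\nabla\chi|\,|u_j-\tilde u|+Cr_j^{1-d}\int_{B(x,Rr_j)}\big(|z_1|+|v|\big).
\end{equation}
The last term tends to zero by \eqref{eq:decay} and H\"older's inequality. Taking $\tilde u=0$, we see that $u_j$ is bounded in $\BV_{\rm loc}$. So a subsequence converges in $L^1_{\rm loc}$ to some $u_\infty$, with $\underline u(x)\ls u_\infty\ls\overline u(x)$. Now let $\tilde u=u_\infty$ outside a compact set, and let $\chi=1$ near this set. Then \eqref{eq:paste} and lower semicontinuity give $\int\chi\dd|Du_\infty|\ls\int\chi\dd|D\tilde u|$. Since unbounded competitors can be truncated, $u_\infty$ has least gradient in $\R^d$.

Let $\underline u(x)<t<\overline u(x)$ and $\rho>0$. Applying \eqref{eq:max} in $B(x,\rho r_j)$ and passing to the limit, we get
\[
\overline u(x)\ls t+C\rho^{-d}\int_{B_\rho}(u_\infty-t)_+.
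\]
Hence $\{u_\infty>t\}$ has positive measure in every $B_\rho$, and by symmetry so has $\{u_\infty<t\}$. By Proposition \ref{prop:bern}, $\{u_\infty>t\}$ is a half-space with the origin on its boundary. These half-spaces are nested, so they are all equal to one half-space $H$. Therefore $u_\infty=\overline u(x)$ in $H$ and $u_\infty=\underline u(x)$ outside. Finally, apply \eqref{eq:max} to $\pm u$ in the balls $B(x+r_jy,r_j\rho)$, where $B(y,\rho)$ does not meet $\partial H$, with $t=\pm u_\infty(y)$. This turns the $L^1_{\rm loc}$ convergence into locally uniform convergence off $\partial H$.\qed

\subsection{Proof of Theorem \ref{th:conv}}
For $u,\tilde u\in L^1(\Omega)$ consider the property
\begin{equation}\label{eq:oneside}
\sup_{\Omega(x,r/2)}\pm\tilde u\ls\sup_{\Omega(x,r)}\pm u+C_1\big(r^\gamma+r^{-d}\norm{\tilde u-u}_{L^1}\big)\quad\text{for all }x\in\overline\Omega,\ r\ls r_1,
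\end{equation}
required for both signs, where $r_1\ls1$.

\begin{lemma}\label{lem:haus}
Let $u\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:oneside} holds and $\norm{\tilde u-u}_{L^1}\ls r_1^{d+\gamma}$, then every point of $\Gamma(\tilde u)$ lies within $C\norm{\tilde u-u}_{L^1}^{\gamma/(d+\gamma)}$ of $\Gamma(u)$, where $C$ depends only on $C_1$ and $\Omega$.
\item[(ii)] Let $u_n\to u$ in $L^1(\Omega)$, and let \eqref{eq:oneside} hold for $\tilde u=u_n$ with fixed $C_1$ and $r_1$. Then $(u_n)$ is bounded in $L^\infty(\Omega)$, $d_H(\Gamma(u_n),\Gamma(u))\to0$, and \eqref{eq:levels} holds with $\udag=u$ for all but countably many $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Omega$ is a Lipschitz domain, there is $L$ such that each $\Omega(x,r)$ with $x\in\overline\Omega$ lies in a compact connected set $S\subset\overline\Omega\cap\overline{B(x,Lr)}$. For a bounded function $g$ this gives two intermediate value properties:
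\begin{align}
\inf_{\Omega(x,r)}g\ls t\ls\sup_{\Omega(x,r)}g\quad&\Longrightarrow\quad(y,t)\in\Gamma(g)\text{ for some }y\in S,\label{eq:iv1}\\
\inf_{\Omega(x,r)}g<t<\sup_{\Omega(x,r)}g\quad&\Longrightarrow\quad S\cap\partial\{g>t\}\neq\emptyset.\label{eq:iv2}
\end{align}
Indeed, if the conclusion of \eqref{eq:iv1} fails, then $S$ lies in one of the disjoint open sets $\{\overline g<t\}$ and $\{\underline g>t\}$. Then $\max_S\overline g<t$ or $\min_S\underline g>t$, contrary to the hypothesis. For \eqref{eq:iv2} one uses the open sets of points near which $g\ls t$, respectively $g>t$, almost everywhere.

(i) Let $(x,t)\in\Gamma(\tilde u)$ and $r=\norm{\tilde u-u}_{L^1}^{1/(d+\gamma)}$, which we may assume positive. By \eqref{eq:oneside}, $t$ is within $2C_1r^\gamma$ of the interval $[\inf_{\Omega(x,r)}u,\sup_{\Omega(x,r)}u]$. Now apply \eqref{eq:iv1}.

(ii) The uniform bound is \eqref{eq:oneside} with $r=r_1$. For closed subsets of a fixed compact set, $E_n\to E$ in Hausdorff distance if all cluster points of sequences $x_n\in E_n$ lie in $E$, and every point of $E$ is the limit of such a sequence. For the graphs, the first condition follows from (i). The second follows from \eqref{eq:iv1} for $u_n$, because $L^1$ convergence gives
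\begin{equation}\label{eq:lsc}
\liminf_n\,\sup_{\Omega(x,r)}\pm u_n\gs\sup_{\Omega(x,r)}\pm u.
\end{equation}

Let $T$ consist of the $t$ with $|\{u=t\}|>0$, together with the numbers $\sup_{\Omega\cap B}u$ and $\inf_{\Omega\cap B}u$ for the balls $B$ that meet $\Omega$ and have rational centre and radius. This set is countable. Let $t\notin T$. The first limit in \eqref{eq:levels} holds because $|\{u=t\}|=0$.

If $x\in\overline\Omega\setminus\partial\{u>t\}$, then $\sup_{\Omega\cap B}u\ls t$ or $\inf_{\Omega\cap B}u\gs t$ for some rational ball $B\ni x$. The inequality is strict because $t\notin T$, so $(x,t)\notin\Gamma(u)$. Since $\partial\{u_n>t\}\times\{t\}\subset\Gamma(u_n)$, all cluster points of sequences $x_n\in\partial\{u_n>t\}$ therefore lie in $\partial\{u>t\}$. Conversely, if $x\in\partial\{u>t\}$, then $\inf_{\Omega(x,r)}u<t<\sup_{\Omega(x,r)}u$ for every $r$. By \eqref{eq:lsc} and \eqref{eq:iv2}, $\partial\{u_n>t\}$ meets $\overline{B(x,Lr)}$ for large $n$.
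\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
By Proposition \ref{prop:dual}, Lemma \ref{lem:max} applies to $\pm u_n$ with $b=|A^*p_n|$, with constants and radii independent of $n$, and $N(u_n)$ is bounded. The choice $t=0$ gives the uniform bound. Let $\udag$ be the limit given by Proposition \ref{prop:dual}. It has the subgradient $A^*p^\dagger$, so it is bounded and Lemma \ref{lem:max} applies to it too. Taking $t=\sup_{\Omega(x,r)}\pm\udag$ in \eqref{eq:max} for $\pm u_n$ gives \eqref{eq:oneside} for $(\tilde u,u)=(u_n,\udag)$. In the same way we get it for $(\tilde u,u)=(\udag,u_n)$. Lemma \ref{lem:haus} yields \eqref{eq:graph} and \eqref{eq:levels}.
\end{proof}

\subsection{A local maximum principle: proof of Lemma \ref{lem:max}}\label{sec:max}
We use De Giorgi's iteration, with a measure that includes $|z_1|$. Write $N=N(u)$, which we may assume positive. Fix $\Theta'\in(\eta',\Theta(\Omega))$. Choose $r_0$ so that $\per(F;\Omega)\gs\Theta'|F|^{1/d'}$ whenever $F\subset\Omega$ has diameter at most $2r_0$. By the coarea formula and Minkowski's inequality,
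\begin{equation}\label{eq:sob}
\Theta'\norm g_{L^{d'}}\ls|Dg|(\Omega)\qquad\text{if $0\ls g\in\BV(\Omega)$ vanishes outside $B(x,r)$.}
\end{equation}
By the trace theorem and \eqref{eq:sob}, the extension of such a $g$ by zero has total variation at most $C|Dg|(\Omega)$ in $\R^d$. Consider the measure
\[
\nu=r^{-d}\Big(1+\frac{r^{1-\gamma}|z_1|}{N}\Big)1_{\Omega(x,r)}\dd y.
\]
By \eqref{eq:decay}, $\nu(\R^d)\ls C$ and $\nu(B(y,\rho))\ls C(\rho/r)^{d-1+\gamma}$ for all balls. With $q=1+\gamma/(d-1)$, Proposition \ref{prop:maz} then gives, for the same functions $g$,
\begin{equation}\label{eq:trace}
\norm g_{L^q(\nu)}\ls Cr^{1-d}|Dg|(\Omega).
\end{equation}

Let $\ell$ and $\chi$ be as in \eqref{eq:sub}. Set $g=\chi(u-\ell)_+$, $\tilde u=u-g$ and $F=\{g>0\}$. Estimating $\TGV(\tilde u)$ with the optimal fields of $u$, we obtain from \eqref{eq:sub} and \eqref{eq:sob}
\[
|Du-z_1|(\Omega)\ls|D\tilde u-z_1|(\Omega)+\frac{\eta'}{\Theta'}|Dg|(\Omega).
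\]
The absolutely continuous parts of $Du$ and $D\tilde u$ agree almost everywhere outside $F$. So we can remove $z_1$ from both sides at the cost of $2\int_F|z_1|$. We also have
\[
|Du|=|D\min(u,\ell)|+|D(u-\ell)_+|,\qquad\tilde u=\min(u,\ell)+(1-\chi)(u-\ell)_+,
\]
and the product rule gives
\[
|Du|(\Omega)-|D\tilde u|(\Omega)\gs|Dg|(\Omega)-2\int_\Omega|\nabla\chi|(u-\ell)_+.
\]
Hence $(1-\eta'/\Theta')|Dg|(\Omega)\ls2\int_\Omega|\nabla\chi|(u-\ell)_++2\int_F|z_1|$. With \eqref{eq:trace} this becomes
\begin{equation}\label{eq:cacc}
\norm{\chi(u-\ell)_+}_{L^q(\nu)}\ls Cr^{1-d}\int_\Omega|\nabla\chi|(u-\ell)_++CNr^\gamma\nu(F).
\end{equation}

For $h\gs Nr^\gamma$ and $j\gs0$ set
\[
B^j=B\big(x,(\tfrac12+2^{-j-2})r\big),\qquad\ell_j=t+(1-2^{-j})h,\qquad a_j=\frac1h\int_{B^j}(u-\ell_j)_+\dd\nu.
\]
Then $\nu(\{u>\ell_{j+1}\}\cap B^j)\ls2^{j+1}a_j$. Use \eqref{eq:cacc} with $\ell=\ell_{j+1}$ and a cutoff between $B^{j+1}$ and $B^j$ with $|\nabla\chi|\ls C2^j/r$. By H\"older's inequality,
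\[
a_{j+1}\ls C2^ja_j\,(2^{j+1}a_j)^{1-1/q}\ls C4^ja_j^{2-1/q}.
\]
Since $2-1/q>1$, we get $a_j\to0$ as soon as $a_0$ is below a fixed positive constant. On the other hand, \eqref{eq:cacc} with $\ell=t$ and a cutoff between $B^0$ and $B(x,r)$ gives
\[
a_0\ls\frac Ch\Big(r^{-d}\int_{\Omega(x,r)}(u-t)_++Nr^\gamma\Big).
\]
We take for $h$ a large multiple of the last bracket. Then $a_j\to0$, so $u\ls t+h$ almost everywhere in $\Omega(x,r/2)$.\qed

\section{Decay of the auxiliary field: proof of Lemma \ref{lem:decay}}\label{sec:decay}
We first gain some integrability for all the optimal fields, which settles the planar case. We then prove a stronger decay for exact minimizers of $|\E z|$, and transfer it to $z_1$ by compactness. Throughout, $N=N(u)$.

\subsection{Higher integrability and the planar case}
The reverse H\"older argument used here goes back, for displacements in plasticity, to Hardt and Kinderlehrer \cite{HK}.

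\begin{lemma}\label{lem:gehring}
For every $d$, $k$ and Lipschitz domain $\Omega$ there is $\gamma_0\in(0,1)$ such that $\int_{\Omega(x,r)}|z_j|\ls CNr^{1+\gamma_0}$ for $1\ls j<k$ and all balls.
\end{lemma}
\begin{proof}
In Lebesgue integrals we extend the fields by zero. Let $B$ be a ball of radius $r\ls1$, and let $\chi$ be a cutoff between $B$ and $2B$ with $|\nabla\chi|\ls C/r$. Replacing $z_j$ by $(1-\chi)z_j$ in \eqref{eq:tgv} gives
\[
\int_\Omega\chi\dd|\E z_j-z_{j+1}|\ls\int\Big(\chi|z_{j+1}|+|\nabla\chi||z_j|+\frac{\beta_j}{\beta_{j+1}}\chi|z_j|\Big).
\]
Hence $\norm{\chi z_j}_{\BD^j(\Omega)}\ls C\int_{2B}(r^{-1}|z_j|+|z_{j+1}|)$, and the embedding into $L^{d'}$ yields
\[
\Big(r^{-d}\int_B|z_j|^{d'}\Big)^{1/d'}\ls Cr^{-d}\int_{2B}|z_j|+Cr^{1-d}\int_{2B}|z_{j+1}|.
\]
The last term is at most $C\inf_{2B}h$, where $h=|z_{j+1}|*|\cdot|^{1-d}$. By Lemma \ref{lem:fields} and Young's inequality, there is $q>d'$ such that the $L^q$ norm of $h$ on any fixed ball is at most $CN$. Proposition \ref{prop:geh} gives $\norm{z_j}_{L^{p_1}(\Omega)}\ls CN$ for some $p_1>d'$ independent of $u$. H\"older's inequality concludes the proof, since $d(1-1/p_1)>1$.
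\end{proof}

For $d=2$, Lemma \ref{lem:gehring} with $j=1$ is \eqref{eq:decay}.

\subsection{Fields of least total deformation}
For a $C^2$ diffeomorphism $\psi$ and a vector field $z$ of bounded deformation, let $\psi^*z=D\psi^T(z\circ\psi)$. Then
\begin{equation}\label{eq:pull}
\E(\psi^*z)=D\psi^T(\E z\circ\psi)D\psi+\sum_{l=1}^d(z^l\circ\psi)\,D^2\psi^l,
\end{equation}
where $\E z\circ\psi$ is the image under $\psi^{-1}$ of the measure $|\det D\psi^{-1}|\,\E z$. For smooth $z$ this is the chain rule, and the general case follows by mollification. Inner variations have been used to study jump sets for TGV and its variants in \cite{Val,CL}.

\begin{theorem}\label{th:mono}
Let $2\ls d\ls5$ and $s=d-2+\frac1{20}$. Let $\Co\subset\R^d$ be an open convex cone with vertex $0$, possibly $\R^d$. Suppose that $z\in\BD(\Co)$ satisfies $|\E z|(\Co)\ls|\E\tilde z|(\Co)$ for all $\tilde z\in\BD(\Co)$ that agree with $z$ outside a compact subset of $B_1$. Then, with $C$ depending only on $\Co$,
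\begin{align}
\int_{\Co\cap B_{1/2}}|x|^{-s}\dd|\E z|&\ls C\,|\E z|(\Co),\label{eq:mono}\\
\int_{\Co\cap B_r}|z|&\ls C\,r^{s+1}\norm z_{\BD(\Co)}\qquad\text{for }r\ls1.\label{eq:monoz}
\end{align}
\end{theorem}
\begin{proof}
Write $\E z=\sigma\mu$, with $\mu=|\E z|$ and $|\sigma|=1$. Let $0\ls\varphi\in C_c^\infty(B_1)$. For symmetric matrices $M$ define
\[
T_\varphi(x,M)=2\,\nabla\varphi(x)\odot(Mx)+(x\cdot Mx)\,D^2\varphi(x).
\]
In the first two steps we prove the inequality
\begin{equation}\label{eq:key}
\int_\Co G_\varphi\dd\mu\ls0,
\end{equation}
where, with $\sigma=\sigma(x)$,
\[
G_\varphi(x)=(d-1)\varphi+x\cdot\nabla\varphi-2\,\sigma x\cdot\sigma\nabla\varphi-\int_0^1|T_\varphi(\lambda x,\sigma)|\,\lambda^{d-1}\dd\lambda.
\]

\emph{Step 1: a weighted inner variation.} For small $t>0$ let $g=1+t\varphi$ and $\psi(x)=g(x)x$. This is a diffeomorphism of $\Co$. Set $z^{(t)}=g^{-2}\psi^*z$ and $Z=z\circ\psi$. We have $D\psi=gI+x\otimes\nabla g$, and
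\[
\psi^*z=gZ+(Z\cdot x)\nabla g,\qquad\sum_lZ^lD^2\psi^l=2Z\odot\nabla g+(Z\cdot x)D^2g.
\]
In the product rule for $g^{-2}\psi^*z$ the terms $Z\odot\nabla g$ cancel, and \eqref{eq:pull} gives
\[
\E z^{(t)}=m_t-(Z\cdot x)\,D^2(1/g),\qquad m_t:=g^{-2}D\psi^T(\E z\circ\psi)D\psi.
\]
(The weight $g^{-2}$ is suggested by the classical projective invariance of infinitesimal rigidity \cite{Izm}, which is the case where $1/g$ is affine.) Since $Z\to z$ in $L^1$,
\begin{equation}\label{eq:inner}
\E z^{(t)}=m_t+t\,(z\cdot x)D^2\varphi+o(t)
\end{equation}
in total variation norm. Uniformly in $x$ and in symmetric $M$ with $|M|=1$, we have
\begin{align*}
|D\psi^TMD\psi|&=1+2t(\varphi+Mx\cdot M\nabla\varphi)+O(t^2),\\
\det D\psi&=1+t(d\,\varphi+x\cdot\nabla\varphi)+O(t^2),
\end{align*}
as well as $g^{-2}=1-2t\varphi+O(t^2)$ and $\psi(x)=x+O(t)$. A change of variables therefore gives
\begin{equation}\label{eq:mass}
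|m_t|(\Co)=\mu(\Co)-t\int_\Co\big(d\,\varphi+x\cdot\nabla\varphi-2\,\sigma x\cdot\sigma\nabla\varphi\big)\dd\mu+O(t^2).
\end{equation}

\emph{Step 2: a nonlocal correction.} The term $(z\cdot x)D^2\varphi$ in \eqref{eq:inner} has the same scaling as the main one. We add an outer variation that turns it into an expression in $\E z$. Let
\[
V(x)=-\int_0^1z(x/\lambda)\dd\lambda.
\]
Then $V\in\BD(\Co)$, and for test fields $\zeta$
\begin{equation}\label{eq:EV}
\int\zeta:\mathrm d\E V=-\int_0^1\int_\Co\zeta(\lambda x):\sigma(x)\dd\mu(x)\,\lambda^{d-1}\dd\lambda.
\end{equation}
Differentiating $V(\rho x)=-\rho\int_0^{1/\rho}z(x/\lambda)\dd\lambda$ at $\rho=1$ gives $(x\cdot\nabla)V=V+z$. This holds for $z\in C_c^\infty(\Co)$, and hence in distributions for $z\in L^1$. Consequently
\begin{equation}\label{eq:Vid}
\begin{aligned}
\nabla(V\cdot x)&=V+2(\E V)x-(x\cdot\nabla)V=2(\E V)x-z,\\
x\cdot(\E V)x&=(V+z)\cdot x.
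\end{aligned}
\end{equation}
Let $\xi=\varphi z+(V\cdot x)\nabla\varphi$. By the first identity in \eqref{eq:Vid},
\[
\E\xi=\varphi\,\E z+2\,\nabla\varphi\odot\big((\E V)x\big)+(V\cdot x)D^2\varphi,
\]
so $\xi\in\BD(\Co)$. Adding \eqref{eq:inner} and using the second identity, we get
\[
\E\big(z^{(t)}+t\xi\big)=m_t+t\varphi\,\E z+t\,T_\varphi(\cdot,\E V)+o(t).
\]
The field $z^{(t)}+t\xi$ agrees with $z$ outside the support of $\varphi$. By minimality, the triangle inequality and \eqref{eq:EV},
\[
\mu(\Co)\ls|m_t|(\Co)+t\int_\Co\varphi\dd\mu+t\int_\Co\int_0^1|T_\varphi(\lambda x,\sigma(x))|\,\lambda^{d-1}\dd\lambda\dd\mu(x)+o(t).
\]
We insert \eqref{eq:mass}, divide by $t$ and let $t\to0^+$. This proves \eqref{eq:key}.

\emph{Step 3: choice of $\varphi$.} Fix $\chi\in C_c^\infty(B_1;[0,1])$ equal to $1$ on $B_{1/2}$, and let $\varphi=\chi\,(|x|+\eps)^{-s}$ with $0<\eps<1$. Inequality \eqref{eq:key} holds for this $\varphi$. Indeed, if $|x|$ is replaced by $(|x|^2+\delta^2)^{1/2}$ in its definition, then $\varphi$, $|x|\nabla\varphi$ and $|x|^2D^2\varphi$ converge boundedly as $\delta\to0$.

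Let $0<|x|<1/2$. Write $e=x/|x|$, $\tau=|x|/(|x|+\eps)$ and $P=|\sigma e|$, and decompose $\sigma e=ae+b$ with $b\perp e$. Then
\[
|x|\nabla\varphi=-s\tau\varphi\,e,\qquad|x|^2D^2\varphi=s(s+1)\tau^2\varphi\,e\otimes e-s\tau\varphi\,(I-e\otimes e),
\]
and hence
\[
T_\varphi(x,\sigma)=-s\tau\varphi\,\Big[\big(2-(s+1)\tau\big)a\,e\otimes e+2\,e\odot b+a\,(I-e\otimes e)\Big].
\]
The three matrices in the bracket are mutually orthogonal. Since $s\ls\frac{61}{20}$, we have $|2-(s+1)\tau|\ls\frac{41}{20}$. So the squared norm of the bracket is at most
\[
\Big(\big(\tfrac{41}{20}\big)^2+d-1\Big)a^2+2|b|^2\ls9P^2.
\]
The function $\tau\varphi=|x|(|x|+\eps)^{-s-1}$ satisfies $(\tau\varphi)(\lambda x)\ls\lambda^{-s}(\tau\varphi)(x)$ for $\lambda\ls1$. Therefore
\[
\int_0^1|T_\varphi(\lambda x,\sigma)|\,\lambda^{d-1}\dd\lambda\ls\frac{3sP}{d-s}\,\tau\varphi.
\]
Maximizing over $P$, and using $\tau\ls1$ and $d-s=\frac{39}{20}$, we find
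\[
\frac{G_\varphi}{\varphi}\gs d-1-s\tau\Big(1-2P^2+\frac{3P}{d-s}\Big)\gs d-1-s-\frac{9s}{8(d-s)^2}\gs\frac{19}{20}-\frac{305}{338}>\frac1{25}.
\]
At the origin, $G_\varphi=(d-1)\varphi$. For $|x|\gs1/2$ we have $|T_\varphi(\lambda x,\sigma)|\ls C\lambda^{-s}$, and so $G_\varphi\gs-C$, uniformly in $\eps$. Thus \eqref{eq:key} gives
\[
\int_{\Co\cap B_{1/2}}(|x|+\eps)^{-s}\dd\mu\ls C\mu(\Co),
\]
and \eqref{eq:mono} follows as $\eps\to0$.

\emph{Step 4: the bound on $z$.} Normalize $\norm z_{\BD(\Co)}=1$. Let $r_j=2^{-j}$ and $D_j=\Co\cap B_{r_j}$, so that $\mu(D_j)\ls Cr_j^s$. By the Poincar\'e--Korn inequality (Proposition \ref{prop:BD}) and scaling, there are rigid motions $\varrho_j$ with $\int_{D_j}|z-\varrho_j|\ls Cr_j^{s+1}$. The equivalence of norms on affine maps gives $\sup_{D_0}|\varrho_0|\ls C$ and $\sup_{D_{j+1}}|\varrho_{j+1}-\varrho_j|\ls Cr_j^{s+1-d}$. Since $s+1-d<0$, summation yields $\sup_{D_j}|\varrho_j|\ls Cr_j^{s+1-d}$. Hence $\int_{D_j}|z|\ls Cr_j^{s+1}$, which implies \eqref{eq:monoz}.
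\end{proof}

\subsection{Dimensions three to five}
The variations above cannot be applied directly to $z_1$, because $\norm{z^{(t)}-z}_{L^1}$ need not be of order $t$ for $z\in\BD$. We argue by compactness instead. For $0\ls m\ls d$ let $\Co_m=\{y\in\R^d\mid y_1>0,\dots,y_m>0\}$. Call an open set $O$ \emph{$\eps$-conical} if, up to an orthogonal map, $O=\psi(\Co_m)\cap B_1$ for some $m$ and some diffeomorphism $\psi$ of $\R^d$ with $\norm{\psi-\mathrm{id}}_{C^2}\ls\eps$.

\begin{lemma}\label{lem:compact}
Let $d$ and $s$ be as in Theorem \ref{th:mono}. There is $C_0=C_0(d)$ such that for each $\theta\in(0,\frac14)$ there is $\eps>0$ with the following property. Let $O$ be $\eps$-conical, and let $z\in\BD(O)$ satisfy $\int_O|z|\ls1$ and
\[
|\E z|(O)\ls|\E\tilde z|(O)+\eps\Big(1+\int_O|z-\tilde z|\Big)
\]
for all $\tilde z\in\BD(O)$ that agree with $z$ outside a compact subset of $B_1$. Then $\int_{O\cap B_\theta}|z|\ls C_0\theta^{s+1}$.
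\end{lemma}
\begin{proof}
Consider fields $\zeta_n$ that satisfy the hypotheses on $O_n=\psi_n(\Co_m)\cap B_1$, with $m$ fixed and $\eps_n\to0$. For $\chi\in C^1_c(B_1;[0,1])$, the competitor $(1-\chi)\zeta_n$ gives
\[
\int_{O_n}\chi\dd|\E\zeta_n|\ls\norm{\nabla\chi}_\infty+2\eps_n.
\]
By \eqref{eq:pull}, the fields $\psi_n^*\zeta_n$ are then bounded in $\BD(\Co_m\cap B_\rho)$ for each $\rho<1$ and large $n$. Along a subsequence they converge in each $L^1(\Co_m\cap B_\rho)$ to a field $z$, with $\norm z_{\BD(\Co_m\cap B_{3/4})}\ls C(d)$.

Let $\tilde z-z\in\BD(\Co_m\cap B_1)$ vanish outside a compact subset of $B_1$, and let $\chi=1$ near that subset. Set $\chi_n=\chi\circ\psi_n^{-1}$ and $\tilde\zeta_n=(\psi_n^{-1})^*\tilde z$. The competitor $(1-\chi_n)\zeta_n+\chi_n\tilde\zeta_n$ gives
\[
\int_{O_n}\chi_n\dd|\E\zeta_n|\ls\int_{O_n}\chi_n\dd|\E\tilde\zeta_n|+\int_{O_n}|\nabla\chi_n|\,|\zeta_n-\tilde\zeta_n|+o(1).
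\]
The last integral tends to zero, since $\tilde z=z$ on the support of $\nabla\chi$. By \eqref{eq:pull} and lower semicontinuity we obtain $\int\chi\dd|\E z|\ls\int\chi\dd|\E\tilde z|$. So $z$ is a minimizer in $\Co_m\cap B_1$.

Multiply $z$ by a cutoff between $B_{1/2}$ and $B_{3/4}$, and dilate by the factor $2$. Theorem \ref{th:mono} then gives $\int_{\Co_m\cap B_\theta}|z|\ls C'\theta^{s+1}$ with $C'=C'(d)$. The left-hand side is the limit of $\int_{O_n\cap B_\theta}|\zeta_n|$. Hence the conclusion with $C_0=C'+1$ cannot fail along any sequence $\eps_n\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay} in the settings (b) and (c)]
We have
\begin{equation}\label{eq:z2}
\int_{\Omega(x,r)}|z_2|\ls CNr^{d-2+\gamma_0}.
\end{equation}
Indeed, $z_2=0$ if $k=2$, and otherwise $d=3$ and this is Lemma \ref{lem:gehring}. If $\tilde z$ agrees with $z_1$ outside a compact subset of $B(x,r)$, optimality in \eqref{eq:tgv} gives
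\begin{equation}\label{eq:almost}
|\E z_1|(\Omega(x,r))\ls|\E\tilde z|(\Omega(x,r))+\frac1{\beta_2}\int_\Omega|z_1-\tilde z|+2\int_{\Omega(x,r)}|z_2|.
\end{equation}
Let $\gamma=\min(\gamma_0,\frac1{40})$. Choose $\theta$ with $C_0\theta^{1/20-\gamma}\ls\frac12$, and take $\eps$ from Lemma \ref{lem:compact}. Put
\[
I(x,r)=\int_{\Omega(x,r)}|z_1|,\qquad J(x,r)=r^{1-d-\gamma}I(x,r).
\]
We must show that $J\ls CN$. Fix a small $R_0\ls\min(1,\eps\beta_2)$, depending also on $\Omega$. For $r\gs R_0$ the bound follows from Lemma \ref{lem:fields}.

Suppose that $r\ls R_0$ and that $(\Omega(x,r)-x)/r$ is $\eps$-conical. If $2r\int_{\Omega(x,r)}|z_2|<\eps I(x,r)$, then by \eqref{eq:almost} the field $y\mapsto r^dz_1(x+ry)/I(x,r)$ satisfies the hypotheses of Lemma \ref{lem:compact}. Hence $I(x,\theta r)\ls C_0\theta^{s+1}I(x,r)$. Otherwise \eqref{eq:z2} gives $I(x,\theta r)\ls I(x,r)\ls CNr^{d-1+\gamma_0}$. In both cases
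\[
J(x,\theta r)\ls\tfrac12J(x,r)+CN.
\]
Consequently, if $R\ls R_0$ and $(\Omega(x,r)-x)/r$ is $\eps$-conical for all $r\ls R$, then
\begin{equation}\label{eq:iter}
J(x,r)\ls C\big(J(x,R)+N\big)\qquad\text{for }r\ls R.
\end{equation}

Let $\Omega$ be of class $C^2$. If $R_0$ is small, then \eqref{eq:iter} applies with $R=R_0$ at all boundary points, so $J\ls CN$ there. For $x\in\Omega$, let $x'$ be a nearest boundary point and $\rho=|x-x'|$. For $r\gs\rho$ we have $J(x,r)\ls CJ(x',2r)\ls CN$. For smaller $r$ we use \eqref{eq:iter} with $R=\min(\rho,R_0)$.

Let $\Omega$ be a box, with all sides longer than $R_0$. We use downward induction on the number of facets that contain $x$. Let $\rho$ be the distance from $x$ to the nearest facet that does not contain it. Then \eqref{eq:iter} applies with $R=\min(\rho,R_0)$. This suffices if $\rho\gs R_0$, as is the case at the vertices. If $\rho<R_0$, the projection $x'$ of $x$ onto that facet lies on one more facet than $x$. Then $J(x,r)\ls CJ(x',2r)\ls CN$ for $r\gs\rho$, and \eqref{eq:iter} covers $r\ls\rho$.
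\end{proof}

\begin{remark}\label{rem:local}
The shape of $\Omega$ was used only for balls close to $\partial\Omega$. For $d$ and $k$ as in (b) or (c) and any Lipschitz domain, the same proofs give \eqref{eq:decay} and \eqref{eq:max} for small balls centred in a compact subset of $\Omega$, with constants depending on that subset. Theorem \ref{th:reg} then holds with $L^\infty_{\rm loc}(\Omega)$ in (i).
\end{remark}

\section{Examples and discussion}\label{sec:ex}

\subsection{The Radon transform}
Let $d=k=2$, and let $A$ be the Radon transform on $L^2(\Omega)$. It is compact and injective, and by the filtered backprojection formula the range of $A^*$ contains $C_c^\infty(\Omega)$ \cite{Nat}. Consider
\[
\udag=a+\sum_{i=1}^mc_i1_{D_i},
\]
where $a$ is affine and the open sets $D_i\Subset\Omega$ have smooth, pairwise disjoint boundaries. We check the source condition.

Take $\xi\in C_c^\infty(\Omega;\R^2)$ with $|\xi|\ls1$, equal on $\partial D_i$ to $\operatorname{sgn}(c_i)$ times the outer normal. Concentrating $\xi$ near these curves makes $\norm\xi_{L^2}$ as small as we wish. We make $\xi$ orthogonal to all rigid motions by adding a small rigid motion times a fixed bump function supported away from the curves. For $u\in\BV$, $z\in\BD$ and a suitable rigid motion $\varrho$, the Poincar\'e--Korn inequality gives
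\[
\int u\div\xi=-\int\xi\cdot\mathrm d(Du-z)-\int\xi\cdot(z-\varrho)\ls|Du-z|(\Omega)+C\norm\xi_{L^2}|\E z|(\Omega).
\]
So $\div\xi\in\partial\TGV(0)$ once $C\norm\xi_{L^2}\ls\beta_2$. Moreover $\int\udag\div\xi=\sum_i|c_i|\per(D_i)\gs\TGV(\udag)$, and hence $\div\xi\in\partial\TGV(\udag)$. Theorem \ref{th:conv} therefore applies whenever $\alpha_n\to0$ and $\norm{w_n}/\alpha_n$ is bounded. By injectivity, the whole sequence converges.

\subsection{Denoising without a source condition}
Consider the functional
\begin{equation}\label{eq:den}
\frac12\norm{u-f-w}_{L^2(\Omega)}^2+\alpha\,\TGV(u)
\end{equation}
on $L^2(\Omega)$. For $d\gs3$ it is not of the form \eqref{eq:primal}, but the one-sided hypothesis \eqref{eq:sub} can still be verified.

\begin{theorem}\label{th:den}
Assume (a), (b) or (c).
\begin{enumerate}
\item[(i)] If $f+w\in L^d(\Omega)$, the minimizer of \eqref{eq:den} has both properties in Theorem \ref{th:reg}.
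\item[(ii)] Let $f\in\BV(\Omega)\cap L^\infty(\Omega)$, $\alpha_n\to0^+$ and $\norm{w_n}_{L^d}/\alpha_n\ls\eta<\Theta(\Omega)$. Then the minimizers $u_n$ are uniformly bounded, $d_H(\Gamma(u_n),\Gamma(f))\to0$, and \eqref{eq:levels} holds with $\udag=f$ for all but countably many $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $v=(f+w-u)/\alpha$ satisfies the subgradient inequality at the minimizer $u$ for all competitors in $L^2(\Omega)$.

(i) On $\{u>0\}$ we have $v\ls|f+w|/\alpha$. So \eqref{eq:sub} holds with $t=0$ and $b=|f+w|/\alpha$, and likewise for $-u$. By Lemma \ref{lem:max}, $u$ is bounded, and then $v\in L^d(\Omega)$. The proof of Theorem \ref{th:reg}(ii) uses only bounded competitors, so it applies.

(ii) Comparison with $f$ shows that $u_n\to f$ in $L^2(\Omega)$ and that $N(u_n)$ is bounded. Let $t=\sup_{\Omega(x,r)}f$. On $\{u_n>t\}\cap\Omega(x,r)$ we have $v_n\ls|w_n|/\alpha_n$, so \eqref{eq:sub} holds with $b=|w_n|/\alpha_n$. The same is true for $-u_n$ and $-f$. Lemma \ref{lem:max} gives \eqref{eq:oneside} for $(\tilde u,u)=(u_n,f)$, and Lemma \ref{lem:haus}(ii) concludes.
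\end{proof}

In these settings, part (i) verifies the boundedness hypothesis of \cite{Val} for the quadratic data term.

\subsection{The constant in the parameter choice}
The constant $\Theta(\Omega)$ cannot be increased. Let $\eta>\Theta(\Omega)$, $f=0$ and $\alpha_n\to0^+$. Choose sets $F_n$ with $\per(F_n;\Omega)/|F_n|^{1/d'}\to\Theta(\Omega)$ and $|F_n|^{1/d}\ls\alpha_n^2$. The noise $w_n=\eta\alpha_n|F_n|^{-1/d}1_{F_n}$ has $\norm{w_n}_{L^d}=\eta\alpha_n$. The minimizers of \eqref{eq:den} satisfy
\[
\int_{F_n}(w_n-u_n)\ls\alpha_n\TGV(1_{F_n})\ls\alpha_n\per(F_n;\Omega),
\]
so that
\[
\sup_\Omega u_n\gs\alpha_n|F_n|^{-1/d}\big(\eta-\Theta(\Omega)-o(1)\big)\longrightarrow\infty.
\]
Thus the threshold is optimal in Theorem \ref{th:den}, and also in Theorem \ref{th:conv} when $d=2$ and $A$ is the identity.

\subsection{Remaining cases}
The numerical inequality in Step 3 of Theorem \ref{th:mono} fails for $d\gs6$ and $s>d-2$, and we do not know whether TGV minimizers are bounded in those dimensions. We have not treated orders $k\gs3$ in dimensions four and five, where \eqref{eq:z2} is missing. The behaviour at a general Lipschitz boundary for $d\gs3$, and the case of vector-valued $u$, are also left open.

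\appendix
\section{Auxiliary results}

\begin{prop}[\cite{Tem,Bre,BH}]\label{prop:BD}
Let $\Omega$ be a bounded connected Lipschitz domain. Then $\BD^j(\Omega)$ embeds continuously into $L^{d'}$ and compactly into $L^1$. For $z\in\BD(\Omega)$ there is a rigid motion $\varrho$ with $\norm{z-\varrho}_{L^{d'}}\ls C|\E z|(\Omega)$. For $u\in\BV(\Omega)$ there is a polynomial $\pi$ of degree less than $k$ with $\norm{u-\pi}_{L^{d'}}\ls C\,\TGV(u)$. The seminorm $\TGV$ is lower semicontinuous in $L^1(\Omega)$.
\end{prop}

\begin{prop}[Gehring's lemma, {\cite[Chapter V]{Gia}}]\label{prop:geh}
Let $1<p<q$. Let $g\in L^p_{\rm loc}(\R^d)$ and $h\in L^q_{\rm loc}(\R^d)$ be nonnegative, and suppose that for all balls $B$ of radius $r\ls1$
\[
\Big(r^{-d}\int_Bg^p\Big)^{1/p}\ls Kr^{-d}\int_{2B}g+K\Big(r^{-d}\int_{2B}h^p\Big)^{1/p}.
\]
Then there is $p_1>p$, depending only on $d,p,q,K$, such that
\[
\norm g_{L^{p_1}(B_R)}\ls C(d,p,q,K,R)\big(\norm g_{L^p(B_{R+2})}+\norm h_{L^q(B_{R+2})}\big).
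\]
\end{prop}

\begin{prop}[{\cite[Section 1.4.2]{Maz}}]\label{prop:maz}
Let $q\gs1$, and let $\nu$ be a measure on $\R^d$ with $\nu(B(y,\rho))\ls K\rho^{(d-1)q}$ for all balls. Then $\norm g_{L^q(\nu)}\ls C(d,q)K^{1/q}|Dg|(\R^d)$ for $g\in C_c^\infty(\R^d)$. If $\nu$ is absolutely continuous, this extends to compactly supported $g\in\BV(\R^d)$ by mollification and Fatou's lemma.
\end{prop}

\begin{prop}[{\cite[Theorem 1]{BDG}, \cite[Theorem 17.3]{Giu}}]\label{prop:bern}
Let $u\in\BV_{\rm loc}(\R^d)$ have least gradient, that is, minimize $|Du|$ under compactly supported perturbations. Then each set $\{u>t\}$ is locally perimeter minimizing. If $d\ls7$, it is therefore empty, the whole space or a half-space, up to a null set.
\end{prop}

\end{document}
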